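\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rc}{R_{\mathrm{c}}}

\begin{document}

\title{A Short Proof of the Nonlinear Source Coding Theorem under Sublinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear source coding theorem of Lang, Yang, Zhang and Ma gives two achievable rates for a discrete IID source on a sublinear expectation space whose upper capacity satisfies a uniform boundedness condition. We prove the full theorem in a few lines from the definition of independence and the classical weak law of large numbers. The key observation is that uniform boundedness forces the source to have the same product law under every representing measure. The proof covers countable alphabets and all large blocklengths, and does not need the original moment and compactness assumptions. Two examples show that neither statement survives the deletion of uniform boundedness. For finite alphabets, we determine the optimal rates without that condition, with strong converses. We also give short proofs of the accompanying rate-distortion and channel coding theorems for finite alphabets, with channel memorylessness read as an identity between families of transition kernels.
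\end{abstract}

\section{Introduction}
\subsection{Motivation}
A source whose distribution is uncertain can be described by a sublinear expectation, that is, by a supremum of ordinary expectations \cite{peng}. A code then has a largest and a smallest error probability over the underlying measures. Lang, Yang, Zhang and Ma \cite{lang} built an information theory on this model. Its central result, the nonlinear source coding theorem \cite[Theorem 10]{lang}, gives an achievable rate for each of the two error probabilities when the source is IID and satisfies a uniform boundedness condition.

Shannon's source coding theorem needs only a counting bound and the weak law of large numbers. It is natural to ask whether its nonlinear counterpart needs more. We show that it does not.

\subsection{Related Work in Information Theory}
The proof in \cite[Appendix C]{lang} constructs two different codes. For the minimum error probability, it uses a strong law of large numbers under sublinear expectations \cite{zhang}. For the maximum error probability, it takes a finite alphabet and combines the method of types, uniform continuity of entropy, and a Sanov theorem under sublinear expectations \cite{gao}. The later paper \cite{lang2} uses the same argument under a more restrictive form of the boundedness condition. We know of no other proof.

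Our proof has two familiar ingredients. One is the factorization of capacities under independence \cite{chen}, which \cite{lang} also uses. The other is Shannon's code, which lists the most probable sequences \cite{shannon}. The step we add is to sum the factorization over all sequences and compare it with the boundedness condition.

Our supplementary results also have precedents. Coding for capacities goes back to Strassen \cite{strassen}. Berger \cite{berger} showed that a source switched by a strictly causal adversary is governed by the worst distribution in a convex hull, and \cite{pcs} treats better informed and helpful switchers. The maximum-error rate in Theorem \ref{thm:sharp} is the lossless analogue of Berger's formula. Designing a code or test for an extremal member of a convex family is an idea found in \cite{topsoe,bhlp}, and strong converses through R\'enyi quantities go back to Arimoto \cite{arimoto}. Appendix \ref{app:other} uses Feinstein's greedy construction \cite{feinstein} and the textbook Fano and random covering arguments \cite{cover}.

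\subsection{Novel Contributions}
\begin{enumerate}
\item We prove both statements of the nonlinear source coding theorem with one code. The only limit theorem used is the classical weak law. The source is assumed to be discrete, IID and uniformly bounded, and nothing more.
\item We show that uniform boundedness excludes all distributional uncertainty in an IID source, and that both statements can fail without it. For finite alphabets, we find the optimal rates without this condition by another short argument.
\item For finite alphabets, we derive the other coding theorems of \cite{lang} by working with one distribution or one channel of the family. The channel result uses the reading of the model given in Section \ref{sec:channel}.
\end{enumerate}

\subsection{Organization}
Section \ref{sec:basic} fixes notation, Section \ref{sec:main} states the results, Section \ref{sec:examples} gives the examples, and Section \ref{sec:conclusion} concludes. The main theorem is proved in Appendix \ref{app:main}. Appendices \ref{app:sharp} and \ref{app:other} prove the supplementary results, on which the main theorem does not depend.

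\section{Basic Notions of Nonlinear Expectation Theory}\label{sec:basic}
We use the setting of \cite{lang}. The space $\mathcal{H}$ of random variables on $\Omega$ is linear, contains the constants, and is closed under absolute values and under bounded Borel functions of finitely many of its members. For a nonempty family $\{P_\theta\}_{\theta\in\Theta}$ of probability measures,
\[
\E[Y]=\sup_{\theta}E_{P_\theta}[Y],\qquad
\mathcal{E}[Y]=-\E[-Y],\qquad
V(B)=\sup_\theta P_\theta(B).
\]

A discrete source is a sequence $X_1,X_2,\ldots$ in $\mathcal{H}$ with values in a finite or countable set $\X\subset\mathbb{R}$. Write $X^n=(X_1,\ldots,X_n)$, and let $p_\theta$ be the law of $X_1$ under $P_\theta$. We abbreviate $V(X^n=x^n)$ to $V(x^n)$ and $V(X^n\in A)$ to $V(A)$.

The source is \emph{IID} \cite[Definition 4]{lang} if the $X_i$ are identically distributed under $\E$ and each is independent of its predecessors in Peng's sense. For bounded $\phi:\X^n\to\mathbb{R}$, these two requirements say that
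\begin{equation}\label{eq:iid}
\E[\phi(X^n)]=\E[\psi(X^{n-1})],\qquad
\psi(x^{n-1}):=\sup_\theta\sum_{x}p_\theta(x)\phi(x^{n-1},x).
\end{equation}
If $\phi(x^n)=\prod_{i\le n}u_i(x_i)$ with bounded $u_i\ge0$, then $\psi(x^{n-1})=\E[u_n(X_1)]\prod_{i<n}u_i(x_i)$. Induction therefore gives
\begin{equation}\label{eq:prod}
\E\Big[\prod_{i=1}^n u_i(X_i)\Big]=\prod_{i=1}^n\E[u_i(X_1)].
\end{equation}

Logarithms are to base $2$. We write $H(p)$ for Shannon entropy, $I(p,W)$ for the mutual information of input law $p$ and channel $W$, and $p^n$, $W^n$ for $n$-fold products. The nonlinear entropy is $\hat H(X_1)=\sup_\theta H(p_\theta)$.

By the \emph{weak law} we mean Khinchin's theorem: on an ordinary probability space, the averages of i.i.d.\ integrable random variables converge in probability to their mean.

\section{Main Results}\label{sec:main}
\subsection{Source Coding under Uniform Boundedness}
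A source code consists of maps $f_n:\X^n\to\mathcal{W}$ and $g_n:\mathcal{W}\to\X^n$. Since $|\mathcal{W}|$ is an integer, rate $\Rs$ means $|\mathcal{W}|=\lfloor2^{n\Rs}\rfloor$. Put $\hat X^n=g_n(f_n(X^n))$, and let $A$ be the set of correctly decoded sequences. The minimum and maximum error probabilities are
\[
\mathcal{E}\big[I_{\{\hat X^n\ne X^n\}}\big]=1-V(A),\qquad
\E\big[I_{\{\hat X^n\ne X^n\}}\big]=V(A^c).
\]
Always $|A|\le2^{n\Rs}$. Conversely, any set of at most $2^{n\Rs}$ sequences can be decoded correctly, by giving its members distinct indices.

The \emph{uniform boundedness condition} of \cite{lang} requires numbers $M_n$ with
\begin{equation}\label{eq:ub}
\sum_{x^n\in\X^n}V(x^n)\le M_n\quad(n\ge1),\qquad \lim_{n\to\infty}\frac{\log M_n}{n}=0.
\end{equation}

\begin{theorem}[Nonlinear source coding theorem]\label{thm:main}
Let $X_1,X_2,\ldots$ be an IID source on a finite or countable alphabet that satisfies \eqref{eq:ub}, and let $\epsilon>0$.
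\begin{enumerate}
\item If $\Rs>\inf_\theta\sum_xp_\theta(x)\log\frac1{V(x)}$, then for every large $n$ some code of rate $\Rs$ has $\mathcal{E}[I_{\{\hat X^n\ne X^n\}}]<\epsilon$.
\item If $\Rs>\hat H(X_1)$, then for every large $n$ some code of rate $\Rs$ has $\E[I_{\{\hat X^n\ne X^n\}}]<\epsilon$.
\end{enumerate}
\end{theorem}

\textit{Proof}: See Appendix \ref{app:main}. $\hfill\blacksquare$

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 10]{lang} and \cite[Theorem 3]{lang2}. Those statements also assume that $\log\frac1{V(X_1)}$ is Choquet integrable and that $\{P_\theta\}$ is countably-dimensionally weakly compact. They assert the existence of one large blocklength for each $\epsilon$.
\end{remark}

\subsection{Source Coding without Uniform Boundedness}
The proof of Theorem \ref{thm:main} shows that \eqref{eq:ub} makes all the $p_\theta$ equal. The next result covers sources for which they differ. For finite $\X$, let $\mathcal{C}$ be the closed convex hull of $\{p_\theta\}$, and put
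\[
H_{\min}=\inf_\theta H(p_\theta),\qquad H_{\max}=\max_{p\in\mathcal{C}}H(p).
\]

\begin{theorem}\label{thm:sharp}
Let $X_1,X_2,\ldots$ be an IID source on a finite alphabet.
\begin{enumerate}
\item If $\Rs>H_{\min}$, the minimum error probability tends to $0$ for some sequence of codes of rate $\Rs$. If $\Rs<H_{\min}$, it tends to $1$ for every such sequence.
\item If $\Rs>H_{\max}$, the maximum error probability tends to $0$ for some sequence of codes of rate $\Rs$. If $\Rs<H_{\max}$, it tends to $1$ for every such sequence.
\end{enumerate}
\end{theorem}

\textit{Proof}: See Appendix \ref{app:sharp}. $\hfill\blacksquare$

\begin{remark}
Let $\X$ be finite and $K=\sum_xV(x)$. Gibbs' inequality gives $H(p_\theta)\le\sum_xp_\theta(x)\log\frac{K}{V(x)}$. Hence statement 1) of Theorem \ref{thm:main} holds without \eqref{eq:ub} if $\log K$ is added to its threshold. If $\{p_\theta\}$ is convex, then $H_{\max}=\hat H(X_1)$, so statement 2) holds without \eqref{eq:ub} and its threshold is optimal.
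\end{remark}

\subsection{Channel Coding}\label{sec:channel}
Let $\{W_\lambda\}_{\lambda\in\Lambda}$ be transition matrices between finite alphabets, and put $\overline C=\sup_{p,\lambda}I(p,W_\lambda)$. A code of rate $\Rc\ge0$ has $\lceil2^{n\Rc}\rceil$ messages. Write $S$ for the message and $\hat S$ for its estimate.

We read memorylessness \cite[Definition 9]{lang} as an identity between families of kernels. Thus, under each $P_\theta$, the codeword passes through $W_\lambda^n$ for some $\lambda$, and every $\lambda$ occurs for some $\theta$. The following is \cite[Theorems 11 and 12]{lang} under this reading.

\begin{theorem}\label{thm:channel}
Consider a memoryless channel on finite alphabets in the sense just described.
\begin{enumerate}
\item Suppose, as in \cite[Appendix D]{lang}, that for each $n$ the message is uniform under some $P_\theta$. If codes of rate $\Rc$ satisfy $\sup_\theta P_\theta(\hat S\ne S)\to0$, then $\Rc\le\overline C$.
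\item If $\Rc<\overline C$ and $\epsilon>0$, then for every large $n$ some code of rate $\Rc$ has $\inf_\theta P_\theta(\hat S\ne S)<\epsilon$.
\end{enumerate}
\end{theorem}

\textit{Proof}: See Appendix \ref{app:other}. $\hfill\blacksquare$

\subsection{Source Coding with Distortion}
Let $\X$ and $\hat\X$ be finite. Extend a distortion $d:\X\times\hat\X\to[0,d_{\max}]$ to blocks by averaging, and let decoders take values in $\hat\X^n$. The rate-distortion function of \cite{lang} is
\[
\hat R^I(D)=\inf_Q\Big\{\sup_\theta I(p_\theta,Q):\ \sup_\theta\sum_{x,\hat x}p_\theta(x)Q(\hat x|x)d(x,\hat x)\le D\Big\}.
\]
The following is \cite[Theorem 14]{lang} for finite alphabets, without its compactness assumption.

\begin{theorem}\label{thm:rd}
For an IID source with finite $\X$ and $\hat\X$, let $\Rs>\hat R^I(D)$ and $\epsilon>0$. For every large $n$, some code of rate $\Rs$ has $\mathcal{E}[d(X^n,\hat X^n)]\le D+\epsilon$.
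\end{theorem}

\textit{Proof}: See Appendix \ref{app:other}. $\hfill\blacksquare$

\section{Application Examples}\label{sec:examples}
The two examples below satisfy every hypothesis of \cite[Theorem 10]{lang} except \eqref{eq:ub}. They show that any proof of that theorem must use this condition.

In both, $\Omega=\{0,1\}^{\mathbb{N}}$, the $X_i$ are the coordinates, and $\mathcal{H}$ consists of the functions of finitely many coordinates. These functions are continuous on the compact space $\Omega$, and the families $\{P_\theta\}$ below are weakly closed. The compactness hypothesis of \cite{lang} therefore holds. Dini's theorem gives its standing assumption that $Y_i\downarrow0$ implies $\E[Y_i]\downarrow0$. Its moment hypothesis holds because $V(0),V(1)>0$.

\subsection{A Bernoulli Type Source}
Take all measures under which, after every history of positive probability, the next symbol is $0$ with conditional probability in $[\frac13,\frac12]$. This probability can be chosen separately after each history, so \eqref{eq:iid} holds. The marginals form the family considered in \cite[Section V-A]{lang}.

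Here $V(0)=\frac12$ and $V(1)=\frac23$, so
\[
\inf_\theta\sum_xp_\theta(x)\log\frac1{V(x)}=\frac13+\frac23\log\frac32\approx0.723<\frac34.
\]
On the other hand, $\sup_\theta\sum_xp_\theta(x)^2=\frac59$. By Lemma \ref{lem:holder} in Appendix \ref{app:sharp} with $\alpha=2$, every set $A$ of at most $2^{3n/4}$ sequences satisfies
\[
V(A)\le\big(\tfrac59\cdot2^{3/4}\big)^{n/2}<0.97^n.
\]
Every code of rate $\frac34$, at every blocklength, thus has minimum error probability above $0.03$. So statement 1) of Theorem \ref{thm:main} fails without \eqref{eq:ub}. The optimal rate for this source is $H_{\min}=\log3-\frac23\approx0.918$.

\subsection{An Arbitrary Binary Sequence}
Take all point masses on $\Omega$. Then $\E[\phi(X^n)]=\max\phi$, so \eqref{eq:iid} holds. Every $p_\theta$ is a point mass, and $\hat H(X_1)=0$. A code of rate below $1$ decodes some sequence wrongly, so its maximum error probability is $1$. Hence statement 2) also fails without \eqref{eq:ub}. The optimal rate is $H_{\max}=1$.

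\section{Conclusion}\label{sec:conclusion}
For a discrete IID source, uniform boundedness reduces both statements of the nonlinear source coding theorem to one counting bound and the weak law. On a finite alphabet without this condition, the optimal rates are the least entropy in the family of marginals and the greatest entropy in its closed convex hull. Neither proof needs a limit theorem for sublinear expectations.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $p(x)=V(x)$ and $p^n(x^n)=\prod_ip(x_i)$. Applying \eqref{eq:prod} to indicators of single letters gives $V(x^n)=p^n(x^n)$. By \eqref{eq:ub},
\[
\sum_xp(x)=\Big(\sum_{x^n}V(x^n)\Big)^{1/n}\le M_n^{1/n}\longrightarrow1,
\]
so $\sum_xp(x)\le1$. For every $\theta$ and $n$ we have
\[
P_\theta(X^n=x^n)\le p^n(x^n)\qquad(x^n\in\X^n).
\]
The left side sums to $1$ and the right side to at most $1$, so equality holds for every $x^n$. Thus $X^n$ has law $p^n$ under every $P_\theta$. In particular, both thresholds in the theorem equal $H(p)$, and the two error probabilities of any code coincide.

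Let $\Rs>H(p)$, and define
\begin{equation}\label{eq:set}
A_n(p)=\{x^n:\ p^n(x^n)\ge2^{-n\Rs}\}.
\end{equation}
This set has at most $2^{n\Rs}$ members, so some code of rate $\Rs$ decodes all of them correctly. Under any $P_\theta$, the variables $\log\frac1{p(X_i)}$ are nonnegative and i.i.d.\ in the classical sense, with mean $H(p)<\Rs$. By the weak law, both error probabilities are at most
\begin{equation}\label{eq:wlln}
p^n\big(A_n(p)^c\big)=p^n\Big\{x^n:\ \frac1n\sum_{i=1}^n\log\frac1{p(x_i)}>\Rs\Big\}\longrightarrow0.
\end{equation}
This proves both statements. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Here $\X$ is finite and the source is IID. For $\alpha>0$ with $\alpha\ne1$, let $H_\alpha(p)=\frac1{1-\alpha}\log\sum_xp(x)^\alpha$ be the R\'enyi entropy. It is continuous in $p$, nonincreasing in $\alpha$, and tends to $H(p)$ as $\alpha\to1$. By Dini's theorem, the convergence is uniform in $p$.

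The first lemma is a standard consequence of Peng's definition of independence.

\begin{lemma}\label{lem:dom}
For $p\in\mathcal{C}$ and $\phi:\X^n\to\mathbb{R}$,
\[
\mathcal{E}[\phi(X^n)]\le\sum_{x^n}p^n(x^n)\phi(x^n)\le\E[\phi(X^n)].
\]
\end{lemma}

\textit{Proof}: A linear function has the same supremum over $\{p_\theta\}$ as over $\mathcal{C}$. Hence $\psi(x^{n-1})\ge\sum_xp(x)\phi(x^{n-1},x)$ in \eqref{eq:iid}, and induction gives the right inequality. Replacing $\phi$ by $-\phi$ gives the left one. $\hfill\blacksquare$

\begin{lemma}\label{lem:holder}
Let $\alpha>1$, $\beta=\alpha/(\alpha-1)$ and $h_\alpha=\inf_\theta H_\alpha(p_\theta)$. Every $A\subset\X^n$ satisfies $V(A)\le(|A|\,2^{-nh_\alpha})^{1/\beta}$.
\end{lemma}

\textit{Proof}: Take norms with respect to counting measure, and put $N=\sup_\theta\|p_\theta\|_\alpha=2^{-h_\alpha/\beta}$. For $\phi\ge0$, H\"older's inequality in \eqref{eq:iid} gives $0\le\psi(x^{n-1})\le N\|\phi(x^{n-1},\cdot)\|_\beta$. Hence $\|\psi\|_\beta\le N\|\phi\|_\beta$, and by induction $\E[\phi(X^n)]\le N^n\|\phi\|_\beta$. Take $\phi=I_A$. $\hfill\blacksquare$

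\medskip
\noindent\textbf{Statement 1).}
If $\Rs>H_{\min}$, choose $p=p_\theta$ with $H(p)<\Rs$ and encode the set $A_n(p)$ of \eqref{eq:set}. By Lemma \ref{lem:dom}, the minimum error probability is at most $p^n(A_n(p)^c)$. This tends to $0$ by the weak law, as in \eqref{eq:wlln}.

If $\Rs<H_{\min}$, choose $\alpha>1$ with $h_\alpha>\Rs$. By Lemma \ref{lem:holder}, the correctly decoded set $A$ of any code of rate $\Rs$ satisfies $V(A)\le2^{-n(h_\alpha-\Rs)/\beta}\to0$.

\medskip
\noindent\textbf{Statement 2).}
If $\Rs<H_{\max}$, choose $p\in\mathcal{C}$ and $\alpha>1$ with $H_\alpha(p)>\Rs$. For $|A|\le2^{n\Rs}$, Lemma \ref{lem:dom} and H\"older's inequality give
\[
V(A^c)\ge1-p^n(A)\ge1-2^{-n(H_\alpha(p)-\Rs)/\beta}\longrightarrow1.
\]

If $\Rs>H_{\max}$, choose $\alpha\in(0,1)$ with $\max_{\mathcal{C}}H_\alpha<\Rs$. Let $q$ maximize $F(p)=\sum_xp(x)^\alpha$ over $\mathcal{C}$, and let $T$ be the support of $q$. For each $\theta$, the right derivative of $t\mapsto F((1-t)q+tp_\theta)$ at $0$ is at most $0$. It would be $+\infty$ if $p_\theta$ gave mass to a point outside $T$. So every $p_\theta$ is supported in $T$, and the derivative condition reads
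\[
\sum_{x\in T}p_\theta(x)q(x)^{\alpha-1}\le\sum_{x\in T}q(x)^\alpha=2^{(1-\alpha)H_\alpha(q)}.
\]

Put $u=q^{\alpha-1}$ on $T$ and $u=0$ elsewhere, and encode $A_n(q)$. Identical distribution gives $V(X_i\notin T)=0$ for each $i$, so sequences outside $T^n$ can be ignored. On $T^n\setminus A_n(q)$ we have $\prod_iu(x_i)>2^{n(1-\alpha)\Rs}$. Markov's inequality and \eqref{eq:prod} now give
\[
V\big(A_n(q)^c\big)\le2^{-n(1-\alpha)\Rs}\,\big(\E[u(X_1)]\big)^n\le2^{-n(1-\alpha)(\Rs-H_\alpha(q))}\longrightarrow0.
\]
This completes the proof. $\hfill\blacksquare$

\section{Proofs of Theorems \ref{thm:channel} and \ref{thm:rd}}\label{app:other}
\noindent\textbf{Proof of Theorem \ref{thm:channel}:}

For 1), work under a measure $P_\theta$ for which $S$ is uniform on the $M$ messages, and let $P_e$ be its error probability. The channel under this measure is some $W_\lambda^n$. Write $X^n$ and $Y^n$ for its input and output. Fano's inequality, $H(S|Y^n)\le1+P_e\log M$, and memorylessness give
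\[
(1-P_e)\log M\le1+I(X^n;Y^n)\le1+\sum_{i=1}^nI(X_i;Y_i)\le1+n\overline C.
\]
Divide by $n$ and let $n\to\infty$.

For 2), assume $\epsilon<1$. Choose $W=W_\lambda$, $p$ and $R'$ with $\Rc<R'<I(p,W)$, and let $q$ be the output law. For an input word $a$, put
\[
G_a=\{b:\ W^n(b|a)>2^{nR'}q^n(b)\}.
\]
Then $q^n(G_a)\le2^{-nR'}$, and the weak law gives $\sum_ap^n(a)W^n(G_a|a)\to1$.

For as long as possible, choose codewords $a_1,a_2,\ldots$ whose decoding sets $D_m=G_{a_m}\setminus\bigcup_{j<m}G_{a_j}$ satisfy $W^n(D_m|a_m)>1-\epsilon$. These sets are disjoint and nonempty, so the process stops, say after $M$ steps. With $U=\bigcup_{m\le M}G_{a_m}$, every $a$ then satisfies $W^n(G_a|a)\le1-\epsilon+W^n(U|a)$. Averaging over $p^n$ gives
\[
1-o(1)\le1-\epsilon+q^n(U)\le1-\epsilon+M2^{-nR'}.
\]
Hence $M\ge\lceil2^{n\Rc}\rceil$ for large $n$, and we keep that many codewords. Each has error probability below $\epsilon$ over $W^n$. Any $P_\theta$ under which the channel is $W^n$ therefore has $P_\theta(\hat S\ne S)<\epsilon$. $\hfill\blacksquare$

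\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rd}:}

Choose $Q$ admissible in the definition of $\hat R^I(D)$, and $R'$, with $\sup_\theta I(p_\theta,Q)<R'<\Rs$. Fix any $p=p_\theta$, and let $q$ be the output law of $Q$ under $p$. For $a\in\X^n$, put
\[
G_a=\{b:\ Q^n(b|a)\le2^{nR'}q^n(b),\ d(a,b)\le D+\epsilon/2\},\qquad t(a)=Q^n(G_a|a).
\]
Then $q^n(G_a)\ge2^{-nR'}t(a)$, and the weak law gives $\sum_ap^n(a)t(a)\to1$.

Draw $M=\lfloor2^{n\Rs}\rfloor$ codewords independently from $q^n$, and put $L=M2^{-nR'}$, which tends to infinity. By convexity of the exponential, the probability that no codeword lies in $G_a$ is
\[
(1-q^n(G_a))^M\le e^{-Lt(a)}\le1-t(a)+e^{-L}.
\]
The $p^n$-average of the right side tends to $0$. So some codebook meets $G_a$ for all $a$ outside a set of $p^n$-probability $o(1)$. Encoding to a nearest codeword gives mean distortion at most $D+\epsilon/2+o(1)\,d_{\max}$ under $p^n$. By Lemma \ref{lem:dom}, the same bound holds for $\mathcal{E}[d(X^n,\hat X^n)]$. $\hfill\blacksquare$

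\end{document}
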